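# Convergence and Structure Identification of Regularized Adaptive Momentum Dual Averaging without Assuming a Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Lee proved that their adaptive method RAMDA identifies the active manifold at its limit. They assumed that the iterates converge and that their increments vanish at a prescribed speed. We show that the second assumption is unnecessary, and we replace the first by conditions on the problem. The algorithm is unchanged, and the loss is smooth, definable and possibly nonconvex. Almost surely, a bounded run converges to a stationary point and identifies its active manifold in two settings. The first is any definable convex regularizer plus weight decay. The second is any definable convex regularizer, after almost any linear and scalar quadratic perturbation of the loss, provided that no coordinate of the stochastic gradient degenerates. Under the same noise condition, we prove identification for the group LASSO with an unperturbed loss and almost every choice of weights. The proofs rest on a descent inequality over windows of iterations and on a finite-length estimate in the geometry of the regularizer.

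## 1 Introduction

A nonsmooth regularizer gives the stationary points of a training problem a useful structure, such as group sparsity or low rank. Training stops after finitely many steps, so the iterates themselves should have that structure. Huang and Lee [1] designed RAMDA for this purpose. It combines dual averaging with a diagonal preconditioner, momentum and inexact subproblem solutions.

Their main result [1, Theorems 2 and 3] says that the subproblem solutions $\hat W^t$ eventually lie on the active manifold at their limit $\bar W$. Besides partial smoothness and nondegeneracy at $\bar W$, it makes two assumptions about the run:

$$\hat W^t\to\bar W,\qquad \|W^{t+1}-W^t\|\,\alpha_t/s_t\to0. \tag{1}$$

Here $W^t$ is the momentum iterate, $s_t$ is the weight of the $t$th gradient, and $\alpha_t=s_1+\dots+s_t$. They leave open whether convergence can be derived from boundedness and conditions of Kurdyka–Łojasiewicz (KL) type. The second condition in (1) is also restrictive. We show that it fails on a noisy one-dimensional LASSO problem.

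There are three obstacles to proving convergence. (i) *Memory*: old gradients can hold the method at a nonstationary point for a long time, so the decrease of the objective does not control a subgradient. (ii) *Time scales*: the iterates move much faster along flat directions of the regularizer than along curved ones, and the ratio is unbounded. The group LASSO and the nuclear norm have directions of both kinds. (iii) *Drift*: every increase of the preconditioner pulls the iterate toward the initial point, and these displacements need not be summable.

Our starting point is that a whole window of dual averaging steps is a single perturbed Bregman proximal step. This gives a descent inequality. The decrease controls the gradient of the objective composed with the proximal map, and we apply the KL inequality to this composition. Our contributions are as follows.

1. ***Identification without the increment condition.*** The main result of [1] holds without the second condition in (1), and with weaker moment, smoothness and accuracy requirements (Theorem 1).
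2. ***Convergence of the iterates.*** For every convex regularizer, objective values converge along bounded runs (Theorem 2). On definable problems the iterates converge if the regularizer is strongly convex (Theorem 3). They also converge for a general convex regularizer after a generic perturbation, under a noise condition (Theorem 4). In that case an identifiable manifold exists automatically.
3. ***A guarantee for the group LASSO.*** For almost all group weights, we obtain the identification conclusion of [1] with neither condition in (1) and with no perturbation of the loss (Theorem 5). Stationary points need not be isolated.

## 2 Related Work

**Dual averaging.** Regularized dual averaging is due to Xiao [3]. Its identification properties on convex problems were established in [4, 5]. The nonconvex results in [1] and in its nonadaptive predecessor [2] assume (1). For nonconvex losses, [6] gives gradient-norm rates without a regularizer, and [7] proves descent for the deterministic constrained method. Anagnostides et al. [8] study noiseless continuous-time dual averaging with a fixed Euclidean metric. They prove convergence for analytic objectives on polytopes, and give a $C^\infty$ example that never approaches stationarity. Our results allow nonpolyhedral regularizers, noise and a preconditioner that depends on the run.

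**Convergence of stochastic iterates.** The closest result that does not assume convergence is by Qiu, Jiang and Milzarek [9]; see also [10] on saddle avoidance. They prove convergence and identification on definable problems for a normal-map method, given a bounded subsequence. That method has exact proximal steps and neither a preconditioner nor momentum. We know of no earlier result of this kind for an adaptive method.

We borrow time windows from [9, 11], and the composition with the proximal map is one term of the merit function in [9]. Our KL summation follows the pattern of [12], with the known device of an extra variable that absorbs errors. The KL inequality is applied after a change of variables in [13]. Discarding rarely visited accumulation points is an idea we take from [14].

**Identification and genericity.** We use the identification theory of [15, 16] and the constant-rank view of partial smoothness from [17]. Generic existence of active manifolds under linear perturbations is known [18], and is used for stochastic subgradient and proximal methods in [19]. The additional difficulty here is that accumulation points of dual averaging are not known beforehand to be stationary.

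## 3 Problem Setting and Algorithm

We minimize $F=f+\psi$ over $\mathbb R^n$. The regularizer $\psi$ is proper and lower semicontinuous. The loss $f=\mathbb E f_\xi$ is continuously differentiable, and $\mathbb E\nabla f_\xi=\nabla f$. A point $W$ is stationary if $-\nabla f(W)\in\partial\psi(W)$, where $\partial$ is the limiting subdifferential.

Fix $W^0$, $\epsilon>0$, and deterministic sequences $\eta_t>0$, $c_t\in[0,1]$, $\epsilon_t\ge0$. Put $s_t=\eta_t\sqrt t$ and $\alpha_t=\sum_{i\le t}s_i$. At step $t$, RAMDA draws an independent sample $\xi_t$, sets $G^t=\nabla f_{\xi_t}(W^{t-1})$, and forms

$$V^t=\sum_{i\le t}s_iG^i,\qquad U^t=\sum_{i\le t}s_i\,G^i\circ G^i,\qquad P^t=\operatorname{Diag}\big(\sqrt[3]{U^t}+\epsilon\big),$$

$$Q_t(W)=\alpha_t\psi(W)+\langle V^t,W\rangle+\tfrac12\|W-W^0\|_{P^t}^2 .$$

Here $\circ$ is the entrywise product and $\|x\|_P^2=\langle x,Px\rangle$. It then computes $\hat W^t$ and $W^t$ with

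$$\operatorname{dist}\big(0,\partial Q_t(\hat W^t)\big)\le\epsilon_t,\qquad W^t=(1-c_t)W^{t-1}+c_t\hat W^t. \tag{2}$$

Any solver whose output is a measurable function of the past is allowed. We do not need the additional requirement $Q_t(\hat W^t)\le Q_t(W^{t-1})$ of [1].

## 4 Analysis

This section states the results, and Appendix A proves them. We write $\mathcal B$ for the event that $\{\hat W^t\}$ is bounded.

**Definition 1** (Identifiable manifold [16]). Let $\bar W$ be stationary, and let $\mathcal M\ni\bar W$ be a $C^2$ manifold on which $\psi$ is $C^2$. It is *identifiable* at $\bar W$ if $x_i\in\mathcal M$ for all large $i$ whenever $x_i\to\bar W$, $\psi(x_i)\to\psi(\bar W)$ and $\partial\psi(x_i)\ni y_i\to-\nabla f(\bar W)$.

Such a manifold is locally unique [16]. Suppose, as in [1], that $\psi$ is prox-regular and partly smooth at $\bar W$ relative to $\mathcal M_{\bar W}$, and that $\bar W$ is *nondegenerate*: $-\nabla f(\bar W)\in\operatorname{ri}\partial\psi(\bar W)$. Then $\mathcal M_{\bar W}$ is identifiable [15, Theorem 5.3]. Our first result therefore contains Theorems 2 and 3 of [1].

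**Theorem 1.** *Suppose that $\sup_t\mathbb E\|G^t\|^2<\infty$, $\alpha_t\to\infty$, $\sum(s_t/\alpha_t)^2<\infty$, $\sum c_t=\infty$ and $\epsilon_t=o(\alpha_t)$. Almost surely, the following holds. If $\hat W^t$ converges to a point $\bar W$ at which $\partial\psi$ is outer semicontinuous, then $W^t\to\bar W$ and $\bar W$ is stationary. If also $\psi$ is subdifferentially continuous at $\bar W$ and $\mathcal M$ is identifiable there, then $\hat W^t\in\mathcal M$ for all large $t$.*

The removed condition excludes very simple problems. Take $n=1$, $\psi=|\cdot|$, $c_t=1$, $\epsilon_t=0$, and $f_\xi(W)=\frac12(W-2)^2+\xi W$ with $\xi=\pm2$ equally likely. The only stationary point is $1$. If $W^t\to1$, then $U^t\asymp\alpha_t$, and for large $t$ the optimality conditions give

$$P^t(W^t-W^{t-1})=-s_t(G^t+1)-(P^t-P^{t-1})(W^{t-1}-W^0)=-s_t(\xi_t+o(1)).$$

Hence $|W^{t+1}-W^t|\alpha_t/s_t\asymp\alpha_t^{2/3}s_{t+1}/s_t$. This is unbounded, because $\sum s_t=\infty$ forces $\limsup s_{t+1}/s_t\ge1$. So (1) fails for every admissible learning rate.

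We now turn to the convergence assumption.

**Assumption 1.** The regularizer $\psi$ is convex, $\nabla f$ is locally Lipschitz, and $W\mapsto\mathbb E\|\nabla f_\xi(W)\|^4$ is locally bounded. Also $\inf c_t>0$, $\sum\epsilon_t^2<\infty$, and $\eta_t=\eta t^{-p}$ with $\eta>0$. One of the following holds.

- **(a)** $1<p<3/2$.
- **(b)** $3/4<p<3/2$, and for each coordinate $j$, $\mathbb E[(\nabla f_\xi(W))_j^2]$ is bounded away from zero on bounded sets.
- **(c)** $0\le p<3/2$, and $\psi$ is strongly convex.

The noise condition in (b) can fail at inactive neurons. Adding an arbitrarily small independent Gaussian noise to the gradients enforces it.

Write $\operatorname{prox}(z)=\arg\min_x\{\psi(x)+\frac12\|x-z\|^2\}$ and $\Phi=F\circ\operatorname{prox}$.

**Definition 2.** A point $z$ is *critical* for $\Phi$ if it is a limit of differentiability points $u_i$ of $\operatorname{prox}$ with $\nabla\Phi(u_i)\to0$. The point $\operatorname{prox}(z)$ is then *quasi-stationary*.

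**Definition 3.** A run *converges essentially* to $\bar W$ if $\bar W$ is stationary, $F(\hat W^t)\to F(\bar W)$, $V^t/\alpha_t\to\nabla f(\bar W)$, and

$$\sum_{t:\ \|\hat W^t-\bar W\|>\delta}\frac1t<\infty\qquad\text{for every }\delta>0 .$$

It *converges* to $\bar W$ if, in addition, $\hat W^t\to\bar W$ and $W^t\to\bar W$.

Let $\Omega$ be the set of accumulation points of $\{\hat W^t\}$, and let $\Omega_0$ be the set of its quasi-stationary points.

**Theorem 2.** *Under Assumption 1, the following hold almost surely on $\mathcal B$.*

1. *$F(\hat W^t)$ has a finite limit $F_\infty$, and $W^t-\hat W^t\to0$. The set $\Omega$ is connected, and $F=F_\infty$ on it.*
2. *$\Omega_0\neq\emptyset$, and $\sum_{t:\operatorname{dist}(\hat W^t,\Omega_0)>\delta}1/t<\infty$ for every $\delta>0$.*
3. *If $\Omega_0=\{\bar W\}$, the run converges essentially to $\bar W$. It converges if $\bar W$ is a local minimizer. If $\mathcal M$ is identifiable at $\bar W$, there is $\delta>0$ such that $\hat W^t\in\mathcal M$ for all large $t$ with $\|\hat W^t-\bar W\|\le\delta$.*

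In particular, a bounded run that accumulates at a strict local minimizer converges to it.

Below, "definable" refers to a fixed o-minimal structure on the real field [20]. Examples include the group LASSO, the nuclear norm, and finite averages of network losses built from polynomials, exponentials and logarithms.

**Theorem 3** (Weight decay). *Let Assumption 1(c) hold, with $f$ and $\psi$ definable. Almost surely on $\mathcal B$, the run converges to a stationary point $\bar W$. If $\mathcal M$ is identifiable at $\bar W$, then $\hat W^t\in\mathcal M$ for all large $t$. If $\mathbb E_{\xi_t}\|G^t\|^4$ is bounded by a constant, as assumed in [1], then $\mathcal B$ has probability one.*

Constant learning rates are allowed here. The theorem also applies to any definable weakly convex regularizer, such as MCP or SCAD, after a change of splitting. Add $\frac\mu2\|\cdot\|^2$ to $\psi$ and subtract it from $f_\xi$, with $\mu$ large enough. This changes the iterates, but not $F$ or its identifiable manifolds.

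The next result needs no strong convexity and covers the nuclear norm.

**Theorem 4** (Generic problems). *Let $f$ and $\psi$ be definable. Run RAMDA on the losses $f_\xi+\langle b,\cdot\rangle+\frac\omega2\|\cdot\|^2$, and suppose that they satisfy Assumption 1.*

1. *Fix any $\omega$, for example $\omega=0$. For almost every $b$, almost surely on $\mathcal B$, the run converges essentially to a stationary point $\bar W$ that has an identifiable manifold $\mathcal M$. If $\bar W$ is a local minimizer, the run converges and $\hat W^t\in\mathcal M$ for all large $t$.*
2. *Suppose that case (b) holds and $f$ is $C^2$. For almost every $(b,\omega)$, almost surely on $\mathcal B$, the run converges to a stationary point that has an identifiable manifold $\mathcal M$, and $\hat W^t\in\mathcal M$ for all large $t$.*

Finally, split $W$ into disjoint blocks $W_{(0)},\dots,W_{(q)}$, fix $\mu>0$, and let

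$$\psi(W)=\frac\mu2\|W_{(0)}\|^2+\sum_{g=1}^q\lambda_g\|W_{(g)}\|. \tag{3}$$

Block $0$ may be empty. It holds parameters, such as biases, that are not to be sparsified. The active manifold at $\bar W$ is the subspace $\mathcal M_{\bar W}$ of points that vanish on every group $g\ge1$ on which $\bar W$ vanishes.

**Theorem 5** (Group LASSO). *Let $f$ be definable, let $\psi$ be given by (3), and let Assumption 1(b) hold. For almost every $\lambda\in(0,\infty)^q$, the following hold almost surely on $\mathcal B$.*

1. *The run converges essentially to a stationary point $\bar W$.*
2. *If $\bar W$ is nondegenerate, then $\hat W^t\in\mathcal M_{\bar W}$ for all large $t$.*
3. *If $\bar W$ is a local minimizer, then it is nondegenerate, the run converges, and $\hat W^t$ eventually has exactly the zero groups of $\bar W$.*

## 5 Conclusions

The identification guarantee of RAMDA needs no condition on the increments. On the definable problems above, it needs no convergence assumption either.

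Several restrictions remain. The loss must be smooth, as in the theorems of [1]. Theorems 4 and 5 assume boundedness and exclude a null set of parameters, which an arbitrarily small random perturbation avoids. In Theorems 4(1) and 5, we prove only essential convergence when $\bar W$ is not a local minimizer.

## References

[1] Z.-S. Huang, C.-p. Lee. Regularized adaptive momentum dual averaging with an efficient inexact subproblem solver for training structured neural network. NeurIPS, 2024.

[2] Z.-S. Huang, C.-p. Lee. Training structured neural networks through manifold identification and variance reduction. ICLR, 2022.

[3] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR 11, 2010.

[4] S. Lee, S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. JMLR 13, 2012.

[5] J. C. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. Ann. Statist. 49, 2021.

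[6] T. Liu, E. M. Saad, W. Kotłowski, F. Orabona. Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394.

[7] C. Liu, X. Wu, X. Yi, Y. Shi, K. H. Johansson. Rate analysis of dual averaging for nonconvex distributed optimization. arXiv:2211.06914.

[8] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.

[9] J. Qiu, L. Jiang, A. Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.

[10] J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness. arXiv:2608.03001.

[11] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. Stochastic Process. Appl. 125, 2015.

[12] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137, 2013.

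[13] H. Chen, J. Fan, A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

[14] J. Bolte, E. Pauwels, R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098.

[15] W. L. Hare, A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. J. Convex Anal. 11, 2004.

[16] D. Drusvyatskiy, A. S. Lewis. Optimality, identifiability, and sensitivity. Math. Program. 147, 2014.

[17] A. S. Lewis, J. Liang. Partial smoothness and constant rank. arXiv:1807.03134.

[18] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 2016.

[19] D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[20] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.

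[21] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 2007.

[22] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math. 20, 2020.

[23] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

## Appendix A Proofs

Write $x_t=\hat W^t$ and $\zeta_t=G^t-\nabla f(W^{t-1})$. By (2), there are $y_t$ and $r_t$ with

$$V^t+\alpha_ty_t+P^t(x_t-W^0)=r_t,\qquad y_t\in\partial\psi(x_t),\qquad\|r_t\|\le\epsilon_t. \tag{4}$$

On $\mathcal B$, the sequence $\{W^t\}$ is bounded too. In pathwise estimates, $C$ denotes constants that may depend on the path but not on the indices.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\alpha_t\to\infty$, $\sum(s_t/\alpha_t)^2<\infty$ and $\epsilon_t=o(\alpha_t)$. If $\sup_t\mathbb E\|G^t\|^2<\infty$, then almost surely*

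$$\frac{P^t}{\alpha_t}\to0,\qquad \frac{V^t}{\alpha_t}-\frac1{\alpha_t}\sum_{i\le t}s_i\nabla f(W^{i-1})\to0. \tag{5}$$

*If instead $\mathbb E\|\nabla f_\xi(\cdot)\|^2$ is locally bounded, (5) holds almost surely on $\mathcal B$. In both cases, almost surely on $\mathcal B$, $y_t+V^t/\alpha_t\to0$ and $\{y_t\}$ is bounded.*

*Proof.* The martingale $\sum s_t\zeta_t/\alpha_t$ is bounded in $L^2$, so it converges. Since $\sum s_t/\alpha_t^2<\infty$, the series $\sum s_t\|G^t\|^2/\alpha_t^2$ is almost surely finite. Kronecker's lemma gives $\sum_{i\le t}s_i\zeta_i=o(\alpha_t)$ and $U^t=o(\alpha_t^2)$, which imply (5). Under the local bound, multiply the summands by $\mathbf 1\{\|W^{t-1}\|\le R\}$ and let $R$ range over the integers. The last claim follows from (4). ∎

Now suppose that $x_t\to\bar W$. The point $W^t$ is a convex combination of $W^m,x_{m+1},\dots,x_t$, in which $W^m$ has weight $\prod_{i=m+1}^t(1-c_i)\to0$. Hence $W^t\to\bar W$. Lemma 1 and continuity of $\nabla f$ give $y_t\to-\nabla f(\bar W)$, so $\bar W$ is stationary by outer semicontinuity. Subdifferential continuity gives $\psi(x_t)\to\psi(\bar W)$, and Definition 1 applies. ∎

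### A.2 Descent over windows

Assumption 1 is in force from now on. With $a=3/2-p$, we have $\alpha_t\asymp t^a$ and $s_t/\alpha_t\sim a/t$, so Lemma 1 applies.

Set $\nu=0,\ 1/3,\ 3/4$ in cases (a), (b), (c), respectively. Then $a(1-\nu)<1/2$. We can therefore take $\kappa=0$ in case (a), and some $\kappa\in(0,1/2)$ in cases (b) and (c), such that

$$\sum_t\alpha_t^{\kappa-2\nu}(s_t^2+\epsilon_t^2)<\infty. \tag{6}$$

For an integer $K\ge1$, let $t_0=1$, and let $t_{k+1}$ be the first $t$ with $\alpha_t-\alpha_{t_k}\ge\alpha_{t_k}^\nu/K$. These times are deterministic. Put

$$A_k=\alpha_{t_k},\qquad S_k=A_{k+1}-A_k,\qquad\tau_k=S_k/A_k .$$

Since $s_t=o(\alpha_t^\nu)$, we have $S_k\sim A_k^\nu/K$. It follows that $\tau_k\to0$, $\sum\tau_k=\infty$, and $\sum S_kA_k^{-r}<\infty$ for $r>1$.

Let $d_k=\max_{t_k<t\le t_{k+1}}\|x_t-x_{t_k}\|$. For $m=t_k<t\le t_{k+1}$, subtracting (4) at time $m$ from (4) at time $t$ gives

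$$(\alpha_t-\alpha_m)\big(\nabla f(x_m)+y_t\big)+\alpha_m(y_t-y_m)+P^m(x_t-x_m)=E_t, \tag{7}$$

where

$$E_t=r_t-r_m-(P^t-P^m)(x_t-W^0)-\sum_{i=m+1}^ts_i\big(G^i-\nabla f(x_m)\big).$$

On $\mathcal B$, let $L\ge1$ be a Lipschitz constant of $\nabla f$ on a ball containing all $x_t$ and $W^t$.

**Lemma 2.** *Almost surely on $\mathcal B$, there are $K$ and numbers $e_k\ge0$ with $\sum A_k^\kappa e_k^2<\infty$ such that, for large $k$,*

- *$\|E_t\|\le S_k(Ld_k+e_k)$ for $t_k<t\le t_{k+1}$;*
- *$A_k\psi+\frac12\|\cdot\|^2_{P^{t_k}}$ is $16LS_k$-strongly convex;*
- *in case (b), $\|P^{t_k}\|\le CS_k$.*

*Proof.* Call a sequence $v_k$ *negligible* if $\sum A_k^\kappa(v_k/S_k)^2<\infty$. This implies $v_k=o(S_k)$. By (6), the maxima of $s_t$ and of $\epsilon_t$ over $[t_k,t_{k+1}]$ are negligible.

*Noise.* Let $\chi_t$ be martingale differences with $\sup_t\mathbb E\|\chi_t\|^2<\infty$, and put

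$$M_k=\max_{t_k<t\le t_{k+1}}\Big\|\sum_{i=t_k+1}^ts_i\chi_i\Big\|.$$

Doob's inequality bounds $\mathbb EM_k^2$ by a constant times $\sum_{t_k<i\le t_{k+1}}s_i^2$. By (6), $M_k$ is almost surely negligible. Apply this, for all integers $K$ and $R$, to $\zeta_t$ and to $G^t\circ G^t-\mathbb E_{\xi_t}[G^t\circ G^t]$, each multiplied by $\mathbf 1\{\|W^{t-1}\|\le R\}$. On $\mathcal B$, these indicators all equal one for some $R$.

*Strong convexity.* It follows that each entry of $U^{t_{k+1}}-U^{t_k}$ is at most $CS_k$. In case (b), it is also at least $S_k/C$ for large $k$. Taking $K=1$ shows that $U^t=O(\alpha_t)$, and that $U^t_j\asymp\alpha_t$ for every $j$ in case (b).

The modulus of strong convexity of $\alpha_t\psi+\frac12\|\cdot\|_{P^t}^2$ is thus eventually at least $\beta_0\alpha_t^\nu$, for some $\beta_0>0$ independent of $K$. This comes from $\epsilon$ in case (a), from $U^t$ in case (b), and from $\psi$ in case (c). Fixing $K>16L/\beta_0$ gives the second and third claims.

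*Drift.* Let $w_k$ be a fixed entry of $U^{t_k}$, and put $v_k=w_{k+1}^{1/3}-w_k^{1/3}$. If $w_{k+1}>0$, then $v_k\le(w_{k+1}-w_k)w_{k+1}^{-2/3}$. The sequence $v_k$ is negligible in each case.

- In case (a), $S_k\asymp1$ and $v_k^2\le C\int_{w_k}^{w_{k+1}}w^{-4/3}dw$. This is summable from the first $k$ with $w_k>0$.
- In case (b), $v_k\le CS_kA_k^{-2/3}$, so $A_k^\kappa(v_k/S_k)^2\le CS_kA_k^{\kappa-5/3}$.
- In case (c), $v_k\le CA_k^{1/3}$, so $A_k^\kappa(v_k/S_k)^2\le CS_kA_k^{\kappa-19/12}$.

Since $P^t$ is nondecreasing, this controls $P^t-P^m$ throughout the window.

*Momentum.* Let $c=\inf c_t$. Induction in (2) gives $\|W^i-x_m\|\le(1-c)^{i-m}\|W^m-x_m\|+d_k$ for $m\le i\le t_{k+1}$. Hence

$$\sum_{i=m+1}^{t_{k+1}}s_i\|\nabla f(W^{i-1})-\nabla f(x_m)\|\le LS_kd_k+C\max_{m<i\le t_{k+1}}s_i .$$

Define $S_ke_k$ to be the sum of the negligible contributions to $\|E_t\|$. ∎

Fix a path in $\mathcal B$ on which Lemmas 1 and 2 hold. Write $\Delta x_k=x_{t_{k+1}}-x_{t_k}$ and $\Delta y_k=y_{t_{k+1}}-y_{t_k}$, and set

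$$D_k=d_k^2+e_k^2+\frac{\langle\Delta y_k,\Delta x_k\rangle}{\tau_k}+\frac{\|\Delta x_k\|^2_{P^{t_k}}}{S_k}.$$

All four terms are nonnegative, because $\partial\psi$ is monotone.

**Lemma 3.** *For large $k$,*

$$F(x_{t_{k+1}})\le F(x_{t_k})-\tfrac12D_k+2e_k^2. \tag{8}$$

*Consequently, $\sum D_k<\infty$ and $F(x_{t_k})$ has a finite limit $F_\infty$.*

*Proof.* Drop the index $k$. Put $m=t_k$, $m'=t_{k+1}$, $\beta=16LS$ and $\delta=S(Ld+e)$. Define

$$\ell(x)=\langle\nabla f(x_m),x-x_m\rangle+\psi(x)-\psi(x_m),$$

$$h(x)=\alpha_m\big[\psi(x)-\psi(x_m)-\langle y_m,x-x_m\rangle\big]+\tfrac12\|x-x_m\|_{P^m}^2 .$$

The function $h$ is $\beta$-strongly convex, and $h(x)\ge\frac\beta2\|x-x_m\|^2$. By (7), $x_t$ minimizes $(\alpha_t-\alpha_m)\ell+h-\langle E_t,\cdot\rangle$ for each $t\in(m,m']$. We claim that

$$S\ell(x_{m'})\le3\delta d-\tfrac\beta2d^2. \tag{9}$$

If $\beta d<\delta$, comparing the minimizer $x_{m'}$ with $x_m$ gives $S\ell(x_{m'})\le\delta d$, which implies (9).

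Otherwise, choose $t\in(m,m']$ with $\|x_t-x_m\|=d$. Comparing $x_t$ with $x_m$ and using strong convexity gives

$$(\alpha_t-\alpha_m)\ell(x_t)+h(x_t)\le\delta d-\tfrac\beta2d^2 .$$

Since $h(x_t)\ge\frac\beta2d^2$ and $\beta d\ge\delta$, we get $\ell(x_t)\le0$. So the inequality remains true with $S$ in place of $\alpha_t-\alpha_m$. Comparing $x_{m'}$ with $x_t$ gives $S\ell(x_{m'})\le S\ell(x_t)+h(x_t)+2\delta d$, and (9) follows.

Next, convexity gives $\ell(x_{m'})\le\langle\nabla f(x_m)+y_{m'},\Delta x\rangle$. The inner product of (7), at $t=m'$, with $\Delta x$ therefore yields

$$S\ell(x_{m'})\le\delta d-S(D-d^2-e^2).$$

Average this with (9), divide by $S$, and use $F(x_{m'})-F(x_m)\le\ell(x_{m'})+\frac L2d^2$. Since $L\ge1$,

$$F(x_{m'})-F(x_m)\le-\tfrac12D-\tfrac32Ld^2+2ed+\tfrac12d^2+\tfrac12e^2\le-\tfrac12D+\tfrac32e^2 .$$

The consequences follow because $\sum e_k^2<\infty$ and $F$ is bounded below on bounded sets. ∎

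Dividing (7), at $t=t_{k+1}$, by $S_k$ also gives

$$\Big\|\frac{\Delta y_k}{\tau_k}+\nabla f(x_{t_k})+y_{t_{k+1}}\Big\|\le C\sqrt{D_k}+\sqrt{\frac{\|P^{t_k}\|D_k}{S_k}}\le C\sqrt{\frac{D_k}{\tau_k}}, \tag{10}$$

where the last step uses $\|P^{t_k}\|=o(A_k)$. In case (b), the middle expression tends to zero. In all cases,

$$\|\Delta y_k\|\le C\big(\tau_k+\sqrt{\tau_kD_k}\big). \tag{11}$$

### A.3 Proof of Theorem 2

Put $z_t=x_t+y_t$, so that $x_t=\operatorname{prox}(z_t)$. Let

$$N(z)=\nabla f(\operatorname{prox}z)+z-\operatorname{prox}z$$

be the normal map, which is locally Lipschitz. The map $\operatorname{prox}$ is the 1-Lipschitz gradient of a convex function. Its Jacobian $J(z)$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$.

The Moreau envelope $\psi(\operatorname{prox}z)+\frac12\|z-\operatorname{prox}z\|^2$ has gradient $z-\operatorname{prox}z$. Hence $\Phi$ is locally Lipschitz, and

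$$\nabla\Phi(z)=J(z)N(z)\qquad\text{wherever }J(z)\text{ exists}. \tag{12}$$

If $x$ is stationary, then $z=x-\nabla f(x)$ satisfies $\operatorname{prox}z=x$ and $N(z)=0$. Thus stationary points are quasi-stationary.

**Lemma 4.** *For large $k$, there is a differentiability point $u_k$ of $\operatorname{prox}$ with*

$$\|u_k-z_{t_k}\|\le C\big(\tau_k+\sqrt{D_k}\big),\qquad\|\nabla\Phi(u_k)\|\le C\big(\tau_k+\sqrt{D_k/\tau_k}\big).$$

*Proof.* Let $\Delta z=\Delta x_k+\Delta y_k$. The mean value theorem for Lipschitz maps [23, Proposition 2.6.5] gives $\Delta x_k=\bar J\Delta z$. Here $\bar J$ lies in the closed convex hull of the Jacobians at points within $\tau_k$ of the segment $[z_{t_k},z_{t_{k+1}}]$. Then $\Delta y_k=(I-\bar J)\Delta z$, and

$$\langle\Delta y_k,\bar J\Delta y_k\rangle=\langle\Delta z,\bar J(I-\bar J)^2\Delta z\rangle\le\langle\Delta z,\bar J(I-\bar J)\Delta z\rangle=\langle\Delta y_k,\Delta x_k\rangle\le\tau_kD_k .$$

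One of those points, $u_k$, therefore satisfies

$$\|J(u_k)\Delta y_k\|^2\le\langle\Delta y_k,J(u_k)\Delta y_k\rangle\le\tau_kD_k+\tau_k^4 .$$

The first estimate follows from (11) and $\|\Delta x_k\|\le\sqrt{D_k}$. Since $N(z_{t_k})=\nabla f(x_{t_k})+y_{t_k}$, that estimate together with (10) and (11) gives

$$\|N(u_k)+\Delta y_k/\tau_k\|\le C\big(\tau_k+\sqrt{D_k/\tau_k}\big).$$

Apply $J(u_k)$ and use (12). ∎

*Part 1.* Lemma 3 gives $d_k\to0$. So $x_t-x_{t-1}\to0$, and the accumulation set $\Omega$ of this bounded sequence is connected. It is also the accumulation set of $\{x_{t_k}\}$. The bound

$$\|W^t-x_t\|\le(1-c)\big(\|W^{t-1}-x_{t-1}\|+\|x_t-x_{t-1}\|\big)$$

shows that $W^t-x_t\to0$. Since the subgradients $y_t$ are bounded, $|F(x_t)-F(x_{t_k})|\le Cd_k$ in window $k$. Hence $F(x_t)\to F_\infty$. Finally, $F(x_t)=\Phi(z_t)$ with $\Phi$ continuous and $\{z_t\}$ bounded, so $F=F_\infty$ on $\Omega$.

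*Part 2.* By Lemma 4, along any subsequence with $D_k/\tau_k\to0$, all accumulation points of $x_{t_k}$ lie in $\Omega_0$. Such a subsequence exists, because $\sum D_k<\infty=\sum\tau_k$. For the same reason, $D_k/\tau_k$ is bounded away from zero over the large $k$ with $\operatorname{dist}(x_{t_k},\Omega_0)>\delta$. Therefore

$$\sum_{k:\ \operatorname{dist}(x_{t_k},\Omega_0)>\delta}\tau_k<\infty\qquad\text{for every }\delta>0. \tag{13}$$

The claim follows from $d_k\to0$ and $\sum_{t_k<t\le t_{k+1}}1/t\le C\tau_k$.

*Part 3.* Part 2 and Kronecker's lemma give $\alpha_t^{-1}\sum_{i\le t}s_i\mathbf 1\{\|x_i-\bar W\|>\delta\}\to0$ for every $\delta>0$. Since $W^{i-1}-x_i\to0$, Lemma 1 yields

$$V^t/\alpha_t\to\nabla f(\bar W),\qquad y_t\to\bar y:=-\nabla f(\bar W). \tag{14}$$

A subsequence of $x_t$ tends to $\bar W$, and $\partial\psi$ has a closed graph. So $\bar W$ is stationary, and the run converges essentially.

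Suppose that $\bar W$ is a local minimizer. Points of $\Omega$ near $\bar W$ have the same value, so they are local minimizers too. They thus belong to $\Omega_0=\{\bar W\}$. Hence $\bar W$ is isolated in the connected set $\Omega$, and $\Omega=\{\bar W\}$.

Convex functions are subdifferentially continuous. So if $\mathcal M$ is identifiable, every $(x,y)$ in the graph of $\partial\psi$ close to $(\bar W,\bar y)$ has $x\in\mathcal M$. The last claim now follows from (14). ∎

### A.4 Finite length and proof of Theorem 3

We use the following facts about definable objects.

- **(D1)** [20, 21] Definable families of nonempty sets have definable selections. For each finite $r$, a definable map on an open set is $C^r$ off a set of lower dimension. Definable maps do not increase dimension. A definable subset of $\mathbb R^n$ either has interior, or has dimension below $n$ and is null. A definable $C^1$ function on a definable manifold has finitely many critical values.
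- **(D2)** [21, Theorem 14] Let $H$ be definable and locally Lipschitz, let $X$ be bounded, and let $H^*\in\mathbb R$. There is a positive, increasing, concave $C^1$ function $\varphi$ on some interval $(0,\delta)$ such that $\varphi'(H(v)-H^*)\|\nabla H(v)\|\ge1$ at every differentiability point $v\in X$ with $0<H(v)-H^*<\delta$.
- **(D3)** [22, Theorem 5.8] For such an $H$ and an absolutely continuous curve $\gamma$, at almost every $\theta$ we have $(H\circ\gamma)'(\theta)=\langle v,\gamma'(\theta)\rangle$ for all Clarke subgradients $v$ of $H$ at $\gamma(\theta)$.

**Lemma 5.** *In cases (b) and (c), if $f$ and $\psi$ are definable, then*

$$\sum_k\sqrt{\langle\Delta y_k,\Delta x_k\rangle}\le\sum_k\sqrt{\tau_kD_k}<\infty .$$

*Proof.* Group the windows into $I_j=\{k:2^j\le A_k<2^{j+1}\}$. Since $\tau_k\sim\log(A_{k+1}/A_k)\to0$, we have $\sum_{k\in I_j}\tau_k\in[\frac12,1]$ for large $j$. Since $\kappa>0$ and $\nu<1$, there is $\rho\in(0,1)$ with

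$$\sqrt{\tau_k}+\sum_{i\ge k}e_i^2\le C\rho^{2j}\qquad(k\in I_j).$$

Put $\Gamma_j=\sum_{k\in I_j}D_k$ and $T_j=\rho^{2j}+\frac12\sum_{i\ge j}\Gamma_i$, and define $\gamma_j>0$ by

$$\gamma_j^2=T_j-T_{j+1}=(1-\rho^2)\rho^{2j}+\tfrac12\Gamma_j .$$

For large $j$, choose $k\in I_j$ with $D_k\le2\Gamma_j\tau_k$. Lemma 4 gives $\|u_k-z_{t_k}\|\le C\rho^{2j}$ and $\|\nabla\Phi(u_k)\|\le C\gamma_j$. Sum (8) from $k$ onward and use the local Lipschitz continuity of $\Phi$. For some $C_1>0$ independent of $j$,

$$\Phi(u_k)-F_\infty\ge T_{j+1}-C_1\rho^{2j}.$$

Consider the definable function $H(z,\theta)=\Phi(z)+C_1\theta^2$ at the bounded sequence $v_j=(u_k,\rho^j)$. We have

$$H(v_j)\to F_\infty,\qquad H(v_j)-F_\infty\ge T_{j+1}>0,\qquad\|\nabla H(v_j)\|\le C\gamma_j .$$

Since $\varphi'$ is nonincreasing, (D2) gives $C\gamma_j\varphi'(T_{j+1})\ge1$ for large $j$. By concavity,

$$\gamma_{j+1}^2\le C\gamma_j\big[\varphi(T_{j+1})-\varphi(T_{j+2})\big].$$

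Hence $2\gamma_{j+1}\le\gamma_j+C[\varphi(T_{j+1})-\varphi(T_{j+2})]$, and summing shows that $\sum\gamma_j<\infty$. By Cauchy–Schwarz, $\sum_{k\in I_j}\sqrt{\tau_kD_k}\le\sqrt{\Gamma_j}\le\sqrt2\,\gamma_j$ for large $j$. ∎

*Proof of Theorem 3.* If $\psi$ is $\mu$-strongly convex, then $\mu\|\Delta x_k\|^2\le\langle\Delta y_k,\Delta x_k\rangle$. By Lemma 5, $x_{t_k}$ converges, so $\Omega$ is a single point. Theorem 2 gives convergence, stationarity and identification.

Under the additional moment bound, $\nabla f(W^{t-1})$ is bounded by Jensen's inequality, and (5) holds almost surely. Thus $V^t/\alpha_t$ is bounded. Fix $x^\circ$ and $y^\circ\in\partial\psi(x^\circ)$. Strong monotonicity, (4) and $P^t\succeq0$ give

$$\mu\|x_t-x^\circ\|^2\le\Big\langle\frac{r_t-V^t-P^t(x^\circ-W^0)}{\alpha_t}-y^\circ,\ x_t-x^\circ\Big\rangle\le C\|x_t-x^\circ\| .$$

So $\{x_t\}$ is bounded. ∎

### A.5 Proof of Theorem 4

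*Part 1.* Absorb the quadratic term into $f$. Let $\Phi$ and $N$ refer to $b=0$, and put $H(z,b)=\Phi(z)+\langle b,\operatorname{prox}z\rangle$.

We first show that, for almost every $b$, distinct quasi-stationary points have distinct objective values. The set of $b$ for which this fails is definable. Suppose that it is not null. By (D1), on some open ball there are $C^1$ maps $z^1(b),z^2(b)$, both critical for $H(\cdot,b)$, with

$$H(z^1(b),b)=H(z^2(b),b),\qquad\operatorname{prox}z^1(b)\ne\operatorname{prox}z^2(b).$$

By Definition 2, $(0,\operatorname{prox}z^i(b))$ is a limit of gradients of $H$. It is therefore a Clarke subgradient at $(z^i(b),b)$. Differentiate the equality along a segment in any direction $v$, using (D3). This gives

$$\langle\operatorname{prox}z^1(b)-\operatorname{prox}z^2(b),v\rangle=0$$

almost everywhere on the segment, and everywhere on it by continuity. Since $v$ is arbitrary, we have a contradiction.

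The objective is constant on $\Omega$. So for almost every $b$, the set $\Omega_0$ is a single point $\bar W$, and Theorem 2(3) applies.

It remains to construct $\mathcal M$. Let $\mathcal O$ be the set of points near which $\operatorname{prox}$ is $C^2$ and both $J$ and $I-J$ have constant rank. By (D1), its complement has dimension below $n$. The point $\bar z=\bar W+\bar y$ satisfies $N(\bar z)=-b$. After discarding the null set $-N(\mathbb R^n\setminus\mathcal O)$, we may assume that $\bar z\in\mathcal O$.

By the constant rank theorem, $\operatorname{prox}$ maps a neighborhood of $\bar z$ onto a $C^2$ manifold $\mathcal M$ and has a $C^2$ right inverse on $\mathcal M$. The envelope formula in A.3 shows that $\psi\circ\operatorname{prox}$ is $C^2$ near $\bar z$. Hence $\psi$ is $C^2$ on $\mathcal M$. If $(x_i,y_i)\to(\bar W,\bar y)$ in the graph of $\partial\psi$, then $x_i=\operatorname{prox}(x_i+y_i)\in\mathcal M$ for large $i$. So $\mathcal M$ is identifiable.

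*Part 2.* For the moment, let $f$ and $N$ refer to $(b,\omega)=(0,0)$. The exceptional pairs $(b,\omega)$ of part 1 form a definable set with null slices, hence a null set.

For $z\in\mathcal O$, put $\mathcal K(z)=\ker(I-J(z))$. Consider the pairs $(z,\omega)$ for which the bilinear form $\nabla^2f(\operatorname{prox}z)+\omega I$ is degenerate on $\mathcal K(z)$. Each $z$ admits finitely many such $\omega$, so this definable set has dimension at most $n$. Its image under

$$(z,\omega)\mapsto\big(-N(z)-\omega\operatorname{prox}z,\ \omega\big)$$

is null in $\mathbb R^{n+1}$, and we discard it too.

Now let $f$ denote the perturbed loss, and let $\Pi$ be the orthogonal projection onto $\mathcal K=\mathcal K(\bar z)$. We have arranged that $\Pi\nabla^2f(\bar W)$ is injective on $\mathcal K$. We show that $\bar W$ is isolated in $\Omega$.

Take $x\in\Omega$ close to $\bar W$. By (14), $\bar y\in\partial\psi(x)$. The set $(\partial\psi)^{-1}(\bar y)$ is convex, so

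$$\operatorname{prox}\big(\bar z+\theta(x-\bar W)\big)=\bar W+\theta(x-\bar W)\qquad(0\le\theta\le1).$$

Differentiating at $\theta=0$ shows that $x-\bar W\in\mathcal K$.

By constant rank, $z\mapsto z-\operatorname{prox}z$ maps an open neighborhood of $\bar z$ onto a $C^2$ manifold $\mathcal Y$ with tangent space $\mathcal K^\perp$ at $\bar y$. We may assume that this neighborhood contains $x+\bar y$. Take a subsequence with $x_{t_k}\to x$. Then $z_{t_k}$ and $z_{t_{k+1}}$ both tend to $x+\bar y$. So $y_{t_k}$ and $y_{t_{k+1}}$ eventually lie in $\mathcal Y$, and they tend to $\bar y$. It follows that $\Pi\Delta y_k=o(\|\Delta y_k\|)$.

In case (b), (10) gives $\Delta y_k/\tau_k\to\nabla f(\bar W)-\nabla f(x)$ along this subsequence. Therefore

$$0=\Pi\big(\nabla f(x)-\nabla f(\bar W)\big)=\Pi\nabla^2f(\bar W)(x-\bar W)+o(\|x-\bar W\|).$$

Injectivity forces $x=\bar W$ when $x$ is close enough. Since $\Omega$ is connected, $\Omega=\{\bar W\}$. Theorem 2 completes the proof. ∎

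### A.6 Proof of Theorem 5

Write $F_\lambda$ for the objective. For $I\subseteq\{1,\dots,q\}$, let $X_I$ be the manifold of points whose nonzero groups among $1,\dots,q$ are exactly those in $I$. Let $\mathcal C_I$ be the critical set of the $C^1$ function $F_\lambda|_{X_I}$. Both this function and $\mathcal C_I$ depend only on $(\lambda_g)_{g\in I}$.

*Step 1: a quasi-stationary point $x\in X_I$ lies in $\mathcal C_I$.* Write $x=\operatorname{prox}z$ with $z$ critical. The Jacobian of $\operatorname{prox}$ is block diagonal, and block $0$ is $(1+\mu)^{-1}$ times the identity. For $g\in I$ we have $\|z_{(g)}\|>\lambda_g$. At points $u$ near $z$, the eigenvalues of block $g$ are at least $1-\lambda_g/\|u_{(g)}\|$, which is bounded away from zero. By (12), $N(z)_{(g)}=0$ for $g\in I\cup\{0\}$. These are the equations that define $\mathcal C_I$.

*Step 2: for almost every $\lambda$, points of $\bigcup_I\mathcal C_I$ with equal values have equal group norms.* Otherwise, (D1) gives an open ball of weights, fixed sets $I,I'$, and $C^1$ maps $x(\lambda)\in\mathcal C_I$ and $x'(\lambda)\in\mathcal C_{I'}$ with equal values but different vectors of group norms. Criticality gives

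$$\frac{\partial}{\partial\lambda_g}\big[F_\lambda(x(\lambda))\big]=\|x(\lambda)_{(g)}\|\qquad(1\le g\le q),$$

and likewise for $x'$. So the norms agree, a contradiction.

By Steps 1 and 2 and Theorem 2, there are numbers $\bar r_g$ such that $\|x_{(g)}\|=\bar r_g$ for all $x\in\Omega_0$ and $g\ge1$.

*Step 3: $\Omega_0$ is a single point.* Each block contributes a nonnegative term to $\langle\Delta y_k,\Delta x_k\rangle$. Block $0$ contributes $\mu\|(\Delta x_k)_{(0)}\|^2$, so $(x_{t_k})_{(0)}$ converges by Lemma 5.

Fix $g$ with $\bar r_g>0$. Call $k$ *good* if $r:=\|(x_{t_k})_{(g)}\|\ge\bar r_g/2$. For good $k$, write block $g$ of $(x_t,y_t)$ as $(ru,\lambda_gu)$ at time $t_k$ and as $(r'u',\lambda_gu')$ at time $t_{k+1}$. Here $\|u\|=1$ and $\|u'\|\le1$, with $\|u'\|=1$ if $r'>0$. The contribution of this block is

$$\lambda_g(r+r')\big(1-\langle u,u'\rangle\big)\ge\frac{\bar r_g}{4\lambda_g}\|(\Delta y_k)_{(g)}\|^2 .$$

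By Lemma 5, $\|(\Delta y_k)_{(g)}\|$ is summable over good $k$. It is summable over the other $k$ by (11), (13) and Lemma 5. So $(y_{t_k})_{(g)}$ has a limit $\bar y_{(g)}$.

Every $x\in\Omega_0$ is an accumulation point of $x_{t_k}$ with $\|x_{(g)}\|=\bar r_g$. Hence $x_{(g)}=\bar r_g\bar y_{(g)}/\lambda_g$. Groups with $\bar r_g=0$ vanish on $\Omega_0$. All blocks are thus determined, so $\Omega_0=\{\bar W\}$, and Theorem 2(3) proves part 1.

*Step 4: identification.* Nondegeneracy means that $\|\nabla f(\bar W)_{(g)}\|<\lambda_g$ for every zero group $g\ge1$ of $\bar W$. By (14), $\|(y_t)_{(g)}\|<\lambda_g$ for all large $t$. Since $y_t\in\partial\psi(x_t)$, this forces $(x_t)_{(g)}=0$, which proves part 2.

*Step 5: for almost every $\lambda$, all local minimizers are nondegenerate.* Fix $I$, a group $g\ge1$ outside $I$, and all weights except $\lambda_g$. By (D1), $F_\lambda$ takes finitely many values on $\mathcal C_I$. Being continuous, it is locally constant there.

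Let $x\in X_I$ be a local minimizer, so that $x\in\mathcal C_I$. Nearby points of $\mathcal C_I$ are then local minimizers too, and they satisfy $\|(\nabla f)_{(g)}\|\le\lambda_g$. If equality holds at $x$, then $\lambda_g$ is a local maximum value of $\|(\nabla f)_{(g)}\|$ on $\mathcal C_I$.

Neither this function nor $\mathcal C_I$ depends on $\lambda_g$. There are only countably many local maximum values, since each is the supremum over the intersection of $\mathcal C_I$ with a rational ball. The exceptional weights form a definable, hence measurable, set, which is null by Fubini's theorem.

Part 3 now follows from Steps 4 and 5 and Theorem 2(3), because convergence keeps the nonzero groups of $\bar W$ nonzero for large $t$. ∎
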